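# A Short Proof of the Approximation Bound for a Geometric-Margin Multi-class Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusunoki and Tatsumi train a multi-class support vector machine by minimizing the sum of the inverse-squared pairwise margins. They restrict this nonconvex problem by a parameter $\rho\ge 1$ and replace the restricted problem with a convex one. Their main theorem says that, for separable data, the two optimal values differ by a factor of at most $(1+\rho)^2/(4\rho)$. The bound extends to the unrestricted problem if one of its optimal solutions satisfies the restriction after scaling. In this paper, we give a short proof of the whole theorem. After a change of variables, the restricted and convex problems have the same feasible set, and two quadratic identities compare their objective functions term by term. The proof also covers soft margins, and shows that the factor is attained for two classes.

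## 1 Introduction

A support vector machine (SVM) [1] separates two classes by a hyperplane lying as far as possible from the training examples. With three or more classes, every class pair has its own geometric margin, and these margins have to be traded against each other.

Several ways of doing so have been studied. Tatsumi and Tanino [7] treated the pairwise margins as the objectives of a multi-objective problem. Nakayama et al. [4] and Nie et al. [6] considered models aimed at the smallest pairwise margin. Kusunoki and Tatsumi [3] minimized the sum of the inverse-squared margins. They approximated this nonconvex problem by a convex one, and bounded the ratio of the optimal values [3, Theorem 1].

The only earlier proof of that theorem known to us is the one in [3]. It obtains the lower bound from an inclusion of feasible sets. For the upper bound, it takes an optimal solution of the convex problem and recomputes the auxiliary variables from the training examples. It then needs the new point to be feasible, and estimates its objective value by a chain of inequalities ending in the maximization of a rational function.

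In this paper, we take the right-hand sides of the margin constraints as the variables. The two feasible sets then coincide, and both bounds follow from
$$t^2\le(1+\rho)t-\rho\le\frac{(1+\rho)^2}{4\rho}\,t^2\qquad(1\le t\le\rho).$$
This comparison needs no optimal solution, no recomputed margins and no maximization. It also removes the feasibility step, which needs a small correction as written in [3].

The models and the theorem are due to [3], and so is the scaling argument that we use for the second assertion of the theorem. The two displayed inequalities are the scalar estimates of [3] in the new variable. They are also the classical ingredients of elementary proofs of the Kantorovich inequality [2], which has the same constant; see Newman [5] for a proof of this kind. Our contribution is the reduction to a common feasible set.

Sect. 2 introduces the optimization problems, and Sect. 3 proves the theorem. Sect. 4 gives two examples, which the proof does not use. Sect. 5 concludes the paper.

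## 2 Multi-class SVMs

### 2.1 Classifiers and Margins

Let $x^1,\dots,x^m\in\mathbf R^n$ be training examples with labels in $C=\{1,\dots,c\}$, where $c\ge2$. The index set $M^p$ of the examples of class $p$ is assumed to be nonempty for every $p\in C$. Throughout, $pq$ ranges over the class pairs with $p<q$.

A linear classifier is given by $z=(w^p,b_p)_{p\in C}$, and has the discriminant functions $f_p(x)=(w^p)^\top x+b_p$. Its functional margin for the pair $pq$ is
$$d_{pq}(z)=\min\Bigl\{\min_{i\in M^p}\bigl(f_p(x^i)-f_q(x^i)\bigr),\ \min_{i\in M^q}\bigl(f_q(x^i)-f_p(x^i)\bigr)\Bigr\}.$$
For a vector $s=(s_{pq})$ with positive entries, put
$$F(z,s)=\frac12\sum_{pq}\frac{\|w^p-w^q\|^2}{s_{pq}}.$$
By these definitions, for every $a>0$,
$$d_{pq}(az)=a\,d_{pq}(z),\qquad F(az,a^2s)=F(z,s).\tag{1}$$

### 2.2 Optimization Problems

Fix $\rho\ge1$. In this notation, the three problems of [3] are as follows, with the constraints imposed for all $pq$.
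$$\underset{z,s}{\text{minimize}}\ \ F(z,s)\quad\text{subject to}\quad d_{pq}(z)\ge\sqrt{s_{pq}},\quad s_{pq}\ge1.\tag{P1}$$
$$\underset{z,s}{\text{minimize}}\ \ F(z,s)\quad\text{subject to}\quad d_{pq}(z)\ge\sqrt{s_{pq}},\quad 1\le s_{pq}\le\rho^2.\tag{P2}$$
$$\underset{z,s}{\text{minimize}}\ \ F(z,s)\quad\text{subject to}\quad d_{pq}(z)\ge\frac{s_{pq}+\rho}{1+\rho},\quad 1\le s_{pq}\le\rho^2.\tag{P3}$$
Problem (P1) is the margin maximization model, (P2) is its restriction, and (P3) is the convex approximation. We denote their infima by $\mathrm{OPT1}$, $\mathrm{OPT2}(\rho)$ and $\mathrm{OPT3}(\rho)$, and set
$$\theta(\rho)=\frac{(1+\rho)^2}{4\rho}.$$

These hard-margin problems can be feasible only if the data are *separable*, that is, if some $z$ has $d_{pq}(z)>0$ for all $pq$. We assume this except in Sect. 3.3. A large multiple of such a $z$, with all $s_{pq}=1$, is feasible for all three problems, so the infima are finite.

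The denominator $\mathrm{OPT3}(\rho)$ of the ratios below is positive. Indeed, fix $i\in M^1$ and $j\in M^2$. Every feasible point of (P3) satisfies $(w^1-w^2)^\top(x^i-x^j)\ge2$, and hence $F(z,s)\ge 2/(\rho^2\|x^i-x^j\|^2)$.

## 3 The Approximation Bound

### 3.1 A Common Feasible Set

In each of (P2) and (P3), let $t_{pq}$ be the right-hand side of the margin constraint. Thus $s_{pq}=t_{pq}^2$ in (P2), and $s_{pq}=g(t_{pq})$ in (P3), where
$$g(t)=(1+\rho)t-\rho.$$
Both $t\mapsto t^2$ and $g$ map $[1,\rho]$ bijectively onto $[1,\rho^2]$. Hence both problems now have the feasible set
$$K=\{(z,t)\mid d_{pq}(z)\ge t_{pq},\ 1\le t_{pq}\le\rho\ \text{ for all }pq\}.$$
Their objective functions are $F(z,t^2)$ and $F(z,g(t))$, respectively, where the square and $g$ act entrywise.

For a real number $t\in[1,\rho]$, we have
$$g(t)-t^2=(t-1)(\rho-t)\ge0,\qquad \theta(\rho)t^2-g(t)=\frac{\bigl((1+\rho)t-2\rho\bigr)^2}{4\rho}\ge0.\tag{2}$$
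The numerators in $F$ are nonnegative, so (2) gives, term by term,
$$F(z,g(t))\le F(z,t^2)\le\theta(\rho)\,F(z,g(t))\qquad\text{for all }(z,t)\in K.\tag{3}$$
Taking infima over $K$, we obtain
$$\mathrm{OPT3}(\rho)\le\mathrm{OPT2}(\rho)\le\theta(\rho)\,\mathrm{OPT3}(\rho).\tag{4}$$

### 3.2 The Unrestricted Problem

Suppose that (P1) has an optimal solution $(z,s)$ with $\max_{pq}s_{pq}\le\rho^2\sigma$, where $\sigma=\min_{pq}s_{pq}$. By (1), the point $(z/\sqrt\sigma,\,s/\sigma)$ is feasible for (P2) and has objective value $\mathrm{OPT1}$. Since (P2) is a restriction of (P1), it follows that $\mathrm{OPT2}(\rho)=\mathrm{OPT1}$.

Together with (4), this completes the proof of the theorem.

**Theorem 1 (Kusunoki and Tatsumi [3]).** *For separable data and every $\rho\ge1$,*
$$1\le\frac{\mathrm{OPT2}(\rho)}{\mathrm{OPT3}(\rho)}\le\theta(\rho).$$
*If, in addition, some optimal solution $(z,s)$ of* (P1) *satisfies $\max_{pq}s_{pq}/\min_{pq}s_{pq}\le\rho^2$, then*
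$$1\le\frac{\mathrm{OPT1}}{\mathrm{OPT3}(\rho)}\le\theta(\rho).$$

Inequality (3) holds at every point of $K$. Applying it at an optimal solution of (P3), and then using the left inequality in (4), gives an explicit approximate solution.

**Corollary 1.** *Let $(z,s)$ be optimal for* (P3), *and put $t_{pq}=(s_{pq}+\rho)/(1+\rho)$. Then $(z,t^2)$ is feasible for* (P1) *and* (P2), *and $F(z,t^2)\le\theta(\rho)\,\mathrm{OPT2}(\rho)$.*

### 3.3 Soft Margins

The soft-margin models of [3] have a parameter $\mu>0$ and slack variables $\xi_{qi}$ for $q\in C$ and $i\notin M^q$. We include the slack variables in $z$. In the definition of $d_{pq}$, add $\xi_{qi}$ to the term for $i\in M^p$, and add $\xi_{pi}$ to the term for $i\in M^q$. In $F$, replace the numerator for $pq$ with
$$N_{pq}(z)=\|w^p-w^q\|^2+\mu^2\Bigl(\sum_{i\in M^p}\xi_{qi}^2+\sum_{i\in M^q}\xi_{pi}^2\Bigr).$$

Large slack variables make all three problems feasible for any data. For $i\in M^1$ and $j\in M^2$, feasibility gives $(w^1-w^2)^\top(x^i-x^j)+\xi_{2i}+\xi_{1j}\ge2$. The Cauchy–Schwarz inequality then yields $N_{12}(z)\ge4/(\|x^i-x^j\|^2+2\mu^{-2})$, so $\mathrm{OPT3}(\rho)$ is again positive.

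The numerators are still nonnegative, and (1) still holds. Sects. 3.1 and 3.2 used nothing else about the numerators or $d_{pq}$. Hence the same proof gives Theorem 1 for soft margins without separability, an extension stated in [3].

## 4 Examples

**Two classes.** Let $c=2$, so that $t$ is a single number. Put $\tau=2\rho/(1+\rho)\in[1,\rho]$. By (2), $g(\tau)=\theta(\rho)\tau^2$. For every $(z,t)\in K$, (1) shows that $(\tau z/t,\tau)\in K$ and
$$F\bigl(\tau z/t,\,g(\tau)\bigr)=F(z,t^2)/\theta(\rho).$$
Thus $\mathrm{OPT3}(\rho)\le\mathrm{OPT2}(\rho)/\theta(\rho)$, and (4) forces equality. The constant $\theta(\rho)$ in Theorem 1 therefore cannot be reduced for any $\rho$. This concerns the ratio of the optimal values, and does not mean that the classifier obtained from (P3) is suboptimal.

**Three classes on a line.** The proof in [3] sets $s'_{pq}=d_{pq}(z)^2$ at an optimal solution of (P3), and asserts that $s'_{pq}\le\rho^2$. This can fail. Take the points $-1,0,1\in\mathbf R$ with labels $1,2,3$, and write $u=f_2-f_1$ and $v=f_3-f_2$. The choice $u(x)=2x+1$, $v(x)=2x-1$ shows that the data are separable. Every feasible point of the hard-margin problem (P3) satisfies
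$$u(-1)\le-1,\qquad u(0)\ge1,\qquad v(0)\le-1,\qquad v(1)\ge1.$$
Since $u$ and $v$ are affine, $u(1)=2u(0)-u(-1)\ge3$ and $v(-1)=2v(0)-v(1)\le-3$. Hence
$$d_{13}(z)=\min\{-(u+v)(-1),\ (u+v)(1)\}\ge4,$$
and $s'_{13}>\rho^2$ whenever $\rho<4$. The argument in [3] can be repaired by using $\min\{s'_{pq},\rho^2\}$ in place of $s'_{pq}$. In Sect. 3.1 the issue does not arise, because $t_{pq}\le\rho$ is part of the definition of $K$.

## 5 Concluding Remarks

We have proved the approximation theorem of Kusunoki and Tatsumi by writing (P2) and (P3) over one feasible set. In this form, the convex approximation replaces each denominator $t^2$ with its chord over $[1,\rho]$, and $\theta(\rho)$ is the largest ratio of the chord to the parabola. The training data play no part in this comparison, which explains why the bound is the same for hard and soft margins and for any number of classes.
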